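# AND/OR Importance Sampling by Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of Gogate and Dechter's variance reduction theorem: the AND/OR sample graph mean has variance at most that of the AND/OR sample tree mean, which has variance at most that of the importance sampling mean. The values drawn at each OR node are regarded as a deck of cards. Given the arc frequencies, the decks are independently shuffled, and the first sample takes the top cards. Each AND/OR sample mean is therefore a conditional expectation of the importance sampling mean. Unbiasedness and both inequalities follow without computing any variance.

## 1 Introduction

Importance sampling estimates a sum, such as the probability of evidence in a Bayesian network, by the average weight $\mu_{IS}$ of independent samples. Gogate and Dechter [2008] proposed recording the same samples on an AND/OR tree or graph and averaging node by node. Their theorem is that the resulting estimators $\mu_{AOT}$ and $\mu_{AOG}$ are unbiased and satisfy

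$$V(\mu_{AOG})\le V(\mu_{AOT})\le V(\mu_{IS})$$

for every pseudo tree and every sample size (their Theorems 3.4, 4.1 and 5.5).

A direct comparison of these variances is awkward. The estimators are nested sums of products with random denominators, and on a graph different terms share subproblems. The idea here is to prove instead the identity

$$\text{AND/OR sample mean}=\mathbb E[\,\mu_{IS}\mid\text{arc frequencies}\,].$$

One argument establishes it for trees and graphs alike. The samples determine the tree frequencies, and these determine the graph frequencies, so the theorem reduces to the fact that taking a conditional expectation cannot increase variance.

Section 2 fixes notation and Section 3 proves the identity. Sections 4 and 5 deduce the theorem for trees and for graphs. Section 6 discusses earlier work, including the sources of the two ingredients, conditioning on counts and decks of successors.

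## 2 Preliminaries

Let $X_1,\dots,X_n$ be variables with finite domains $\mathbf D_1,\dots,\mathbf D_n$. The goal is to estimate $M=\sum_{\mathbf x}f(\mathbf x)$, where $f$ is a product of functions of subsets of the variables. For probability of evidence, the $X_i$ are the unobserved variables and the functions are the conditional probability tables with the evidence substituted.

### 2.1 AND/OR search spaces

The structures in this subsection are those of Dechter and Mateescu [2007].

**Definition 2.1 (Pseudo Tree).** A *pseudo tree* is a rooted tree $T$ on the variables such that the arguments of each function lie on one path from the root.

Number the variables so that ancestors come first. Write $f=\prod_i f_i$, where $f_i$ collects the functions whose deepest argument is $X_i$. Constants go into $f_1$.

**Definition 2.2 (AND/OR Graph).** An *AND/OR graph* over $T$ has finitely many OR nodes and AND nodes for each variable. Its root is the only OR node of $X_1$. An OR node $u$ of $X_i$ has, for each $a\in\mathbf D_i$, an *arc* $(u,a)$ to an AND node of $X_i$. The children of that AND node consist of one OR node of each child of $X_i$ in $T$. The set of these OR nodes is denoted $ch(u,a)$.

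An assignment $\mathbf x$ traverses the graph from the root. It leaves an OR node of $X_i$ by the arc for $x_i$, and it continues from an AND node to all children. It thus visits exactly one OR node of each $X_i$, determined by the values of the ancestors of $X_i$. In the *AND/OR tree*, each assignment to these ancestors has its own OR node.

### 2.2 Importance sampling and the AND/OR sample mean

The proposal is $Q=\prod_i Q_i$, where $Q_i$ is a conditional distribution of $X_i$ given some or all of its ancestors, and $Q(\mathbf x)>0$ whenever $f(\mathbf x)\ne0$. Put $w_i=f_i/Q_i$, with $w_i=0$ where $Q_i=0$, and put $w=\prod_i w_i$. For $N\ge 1$ independent samples $\mathbf x^1,\dots,\mathbf x^N$ from $Q$,

$$\mu_{IS}=\frac1N\sum_{k=1}^N w(\mathbf x^k),\qquad \mathbb E[\mu_{IS}]=\sum_{\mathbf x}Q(\mathbf x)w(\mathbf x)=M.$$

An AND/OR graph is *labeled* if each arc $(u,a)$ of $X_i$ carries numbers $q(u,a)$ and $w(u,a)$ that equal $Q_i$ and $w_i$ at every assignment using the arc. The AND/OR tree is always labeled, since an arc fixes the values of $X_i$ and all its ancestors.

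**Definition 2.3 (AND/OR Sample Mean).** In a labeled AND/OR graph $H$, the *frequency* $\#(u,a)$ is the number of samples using the arc $(u,a)$. Let $\#(u)=\sum_a\#(u,a)$, and let $\#_H$ be the vector of all arc frequencies. For OR nodes with $\#(u)>0$, define from the leaves upward

$$v(u)=\sum_{a:\ \#(u,a)>0}\frac{\#(u,a)}{\#(u)}\;w(u,a)\prod_{u'\in ch(u,a)}v(u'),\tag{1}$$

where an empty product is $1$. The *sample mean* on $H$ is $\mu_H=v(\text{root})$.

This is Gogate and Dechter's recursion with the AND step substituted into the OR step. On the AND/OR tree it defines $\mu_{AOT}$.

## 3 The AND/OR sample mean as a conditional expectation

A small example shows the mechanism, and the general case follows it.

### 3.1 Averaging by Shuffling

**Example 3.1.** Let $T$ have root $Z$ and leaves $X$ and $Y$. Suppose that $m\ge1$ samples have $Z=z$, with weights $\alpha_1,\dots,\alpha_m$ at $X$ and $\beta_1,\dots,\beta_m$ at $Y$. Apart from the factor $w_Z(z)/N$, they contribute $\sum_k\alpha_k\beta_k$ to $\mu_{IS}$. Every other pairing of these $X$-values with these $Y$-values was equally likely to be drawn. The average over pairings is

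$$\frac1{m!}\sum_{\pi}\sum_k\alpha_k\beta_{\pi(k)}=m\Big(\frac1m\sum_k\alpha_k\Big)\Big(\frac1m\sum_k\beta_k\Big),$$

which, apart from the same factor, is their contribution to $\mu_{AOT}$.

### 3.2 Shuffling in AND/OR-space

**Theorem 3.2.** *For every labeled AND/OR graph $H$,*

$$\mu_H=\mathbb E[\,\mu_{IS}\mid\#_H\,].$$

*Proof.* Condition throughout on a value $\#$ of $\#_H$ that has positive probability. The *deck* of an OR node $u$ is the list of values drawn there, in order of sample number, with the earliest on top. An *arrangement* is any choice, for each $u$, of a list containing each value $a$ exactly $\#(u,a)$ times.

*Step 1: each arrangement is the family of decks of exactly one sample sequence.* Recover the samples by dealing, for $i=1,\dots,n$ in turn. The values already dealt determine which OR node of $X_i$ each sample visits, and the visitors of $u$ must receive the cards of $u$ in order. There is no choice, so it remains to check that $u$ has as many visitors as cards. At the root both numbers are $N$. Elsewhere both equal

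$$\sum_{(t,b):\ u\in ch(t,b)}\#(t,b).$$

For the visitors, this is because the earlier decks have been dealt out completely. For the cards, it is because $\#$ is the frequency vector of some sample sequence.

*Step 2: the decks are independently shuffled.* All sample sequences with frequencies $\#$ have the same unconditional probability, $\prod_{u,a}q(u,a)^{\#(u,a)}$. By Step 1, the decks are therefore uniformly distributed on the set of arrangements, which is a Cartesian product over the nodes. So the decks are independent, and the top card $a_u$ of a nonempty deck $u$ equals $a$ with probability $\#(u,a)/\#(u)$.

*Step 3: the first sample takes the top cards.* For $\#(u)>0$, let

$$W(u)=w(u,a_u)\prod_{u'\in ch(u,a_u)}W(u')$$

be the weight collected by following top cards from $u$. Then $W(\text{root})=w(\mathbf x^1)$. Fix $a$ with $\#(u,a)>0$. The quantities $W(u')$, $u'\in ch(u,a)$, depend on the decks of disjoint subtrees of $T$ strictly below the variable of $u$. They are thus independent of one another and of $a_u$, which gives

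$$\mathbb E[W(u)\mid\#]=\sum_{a:\ \#(u,a)>0}\frac{\#(u,a)}{\#(u)}\;w(u,a)\prod_{u'\in ch(u,a)}\mathbb E[W(u')\mid\#].$$

This is recursion (1), so $\mathbb E[w(\mathbf x^1)\mid\#]=\mu_H$. Renumbering the samples changes neither their joint distribution nor the frequencies, so the same holds for every $\mathbf x^k$. Averaging over $k$ gives the theorem. □

## 4 Variance Reduction

Recall the law of total variance. If $Y=\mathbb E[Z\mid S]$ on a finite probability space, then $Z-Y$ has mean zero and is uncorrelated with $Y$, so

$$\mathbb E[Y]=\mathbb E[Z],\qquad V(Z)=V(Y)+\mathbb E[(Z-Y)^2].\tag{2}$$

**Theorem 4.1 (Variance Reduction on Trees).** *The estimator $\mu_{AOT}$ is unbiased, and $V(\mu_{AOT})\le V(\mu_{IS})$.*

*Proof.* By Theorem 3.2, Equation 2 applies with $Z=\mu_{IS}$ and $Y=\mu_{AOT}$. □

## 5 Variance Reduction in AND/OR graphs

**Definition 5.1 (Context).** The *context* of $X_i$ consists of $X_i$ and those of its ancestors that share a function with $X_i$ or with a descendant of $X_i$. The *context minimal graph* results from the AND/OR tree by merging, for each $i$, the AND nodes of $X_i$ that agree on its context, along with their corresponding OR children. Its sample mean is $\mu_{AOG}$.

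If $X_j$ is a child of $X_i$, then $context(X_j)\subseteq context(X_i)\cup\{X_j\}$. Merged arcs therefore lead to merged nodes, and the result satisfies Definition 2.2. Merged arcs of $X_j$ also agree on $f_j$, which depends only on $context(X_j)$.

For $\mu_{AOG}$ to be defined at all, merged arcs must have the same weight $f_j/Q_j$. This forces them to agree on $Q_j$ wherever $f_j\ne0$. We take them to agree on $Q_j$ everywhere, so that the graph is labeled. This holds whenever each $Q_j$ depends only on $context(X_j)$. Remark 5.3 shows that agreement where $f_j=0$ can be dropped.

**Theorem 5.2 (Variance Reduction on Graphs).** *The estimator $\mu_{AOG}$ is unbiased, and*

$$V(\mu_{AOG})\le V(\mu_{AOT})\le V(\mu_{IS}).$$

*Proof.* The frequency of a graph arc is the sum of the frequencies of the tree arcs merged into it, so $\#_{AOG}$ is a function of $\#_{AOT}$. Theorem 3.2 and the tower property give

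$$\mu_{AOG}=\mathbb E[\mu_{IS}\mid\#_{AOG}]=\mathbb E\big[\,\mathbb E[\mu_{IS}\mid\#_{AOT}]\bigm|\#_{AOG}\big]=\mathbb E[\mu_{AOT}\mid\#_{AOG}].$$

Now apply Equation 2 and Theorem 4.1. □

The proof gives somewhat more. By Equation 2, the two variance gaps are exactly $\mathbb E[(\mu_{AOT}-\mu_{AOG})^2]$ and $\mathbb E[(\mu_{IS}-\mu_{AOT})^2]$. Each inequality is thus strict unless its two estimators coincide almost surely. By Jensen's inequality, the same ordering holds for every convex loss. The argument also applies to any other merging that turns one labeled AND/OR graph into another.

**Remark 5.3 (Arcs of weight zero).** Theorem 5.2 remains true in the degenerate case where merged arcs have equal weights but disagree on $Q_j$ where $f_j=0$.

The proof of Theorem 3.2 uses no relation between $q$ and $w$. Applied with a uniform $q$, it says that $\mu_H(\mathbf S)$ is the plain average of $\mu_{IS}$ over all sequences with the same frequencies on $H$ as the sequence $\mathbf S$. Draw $\mathbf S$ from $Q$, shuffle its graph decks uniformly and independently, and deal a new sequence $\mathbf S'$. By Step 1, $\mathbf S'$ is uniform among the sequences with the graph frequencies of $\mathbf S$. Grouping these by their tree frequencies gives

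$$\mu_{AOG}(\mathbf S)=\mathbb E[\mu_{AOT}(\mathbf S')\mid\mathbf S].$$

By Equation 2, it suffices to show that $\mu_{AOT}(\mathbf S')$ is distributed as $\mu_{AOT}(\mathbf S)$.

In each sample, replace by $*$ every value drawn on an arc of weight zero, and the values of all descendants of that variable. The tree mean depends only on this censored record. Reveal $\mathbf S$ and $\mathbf S'$ one variable at a time. Given the earlier variables of both, the cards drawn for $X_j$ are independent. A card at $u$ takes a value $a$ of nonzero weight with probability $f_j/w(u,a)$, which depends only on the arc. Once values of weight zero are written as $*$, the cards in each deck are therefore independent and identically distributed, and shuffling preserves their joint distribution. The censored records of $\mathbf S$ and $\mathbf S'$ thus grow by the same transition rule and have the same distribution. □

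## 6 Related Work and Summary

The estimators and the theorem are due to Gogate and Dechter [2008]. That paper gives variance formulas for three variables, indicates an induction over the pseudo tree, and states the graph inequality without proof. The journal version [Gogate and Dechter, 2012] explains the reduction through the larger virtual sample represented in AND/OR space. I rely on its abstract for this description and have not compared its proofs line by line. The 2008 paper distinguishes AND/OR estimation from Rao-Blackwellisation in the sense of summing out variables exactly. Theorem 3.2 shows that it is nevertheless a Rao-Blackwellisation in the original sense of conditioning on a sufficient statistic [Blackwell, 1947].

The closest argument I know is that of Grünewälder and Obermayer [2011] for Markov reward processes. They condition the Monte Carlo estimator on the transition counts and show that, for acyclic processes, the result is the plug-in estimator. This is the analogue of Theorem 3.2 without branching at AND nodes. Their identification uses completeness of the sufficient statistic and a separate proof that the plug-in estimator is unbiased. The proof above needs neither, and obtains unbiasedness as a consequence.

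Averaging over permutations, as in Example 3.1, goes back to Halmos [1946] and Hoeffding [1948]. Kuntz, Crucinio and Johansen [2022] prove variance reduction and optimality results for the related product-form estimators. The decks are the successor lists or urns used in the study of Markov exchangeability [Diaconis and Freedman, 1980, Zaman, 1984, Fortini et al., 2002]. For a chain with cycles, a reordering of these lists need not describe a valid path. Step 1 observes that on an AND/OR graph every reordering is valid. On the context minimal graph the frequencies are also marginal tables of a decomposable model, whose exact distribution theory is classical [Sundberg, 1975]. No result from these works is assumed in the proofs.

In summary, the contribution of this note is to apply the deck representation to AND/OR space, where it shows that the sample mean recursion computes the expected weight of the first sample given the frequencies. This one identity yields unbiasedness and both variance inequalities. It requires no formula for the variance of a product, no covariances between shared subproblems and no moments of random denominators.

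## References

[Blackwell, 1947] Blackwell, D. Conditional expectation and unbiased sequential estimation. *Annals of Mathematical Statistics*, 18:105–110.

[Dechter and Mateescu, 2007] Dechter, R. and Mateescu, R. AND/OR search spaces for graphical models. *Artificial Intelligence*, 171:73–106.

[Diaconis and Freedman, 1980] Diaconis, P. and Freedman, D. De Finetti's theorem for Markov chains. *Annals of Probability*, 8:115–130.

[Fortini et al., 2002] Fortini, S., Ladelli, L., Petris, G. and Regazzini, E. On mixtures of distributions of Markov chains. *Stochastic Processes and their Applications*, 100:147–165.

[Gogate and Dechter, 2008] Gogate, V. and Dechter, R. AND/OR importance sampling. In *UAI 2008*, pages 212–219. arXiv:1206.3232.

[Gogate and Dechter, 2012] Gogate, V. and Dechter, R. Importance sampling-based estimation over AND/OR search spaces for graphical models. *Artificial Intelligence*, 184–185:38–77.

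[Grünewälder and Obermayer, 2011] Grünewälder, S. and Obermayer, K. The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning*, 83:289–330. arXiv:0908.3458.

[Halmos, 1946] Halmos, P. R. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17:34–43.

[Hoeffding, 1948] Hoeffding, W. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325.

[Kuntz, Crucinio and Johansen, 2022] Kuntz, J., Crucinio, F. R. and Johansen, A. M. Product-form estimators: exploiting independence to scale up Monte Carlo. *Statistics and Computing*, 32. arXiv:2102.11575.

[Sundberg, 1975] Sundberg, R. Some results about decomposable (or Markov-type) models for multidimensional contingency tables: distribution of marginals and partitioning of tests. *Scandinavian Journal of Statistics*, 2:71–79.

[Zaman, 1984] Zaman, A. Urn models for Markov exchangeability. *Annals of Probability*, 12:223–229.
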